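# The Clarke Jacobian of the eigenvalue map: a one-quarter theorem

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Clarke subdifferentials of linear combinations of the eigenvalues of a real symmetric matrix give an outer estimate for the Clarke Jacobian of the eigenvalue map. I show that this estimate, shrunk about its centre by an absolute constant, lies inside the Jacobian. For an eigenvalue of multiplicity $n$, the best constant tends to $1/4$ as $n\to\infty$.

## 1 Introduction

Some problems call for the derivative of one function of the eigenvalues, and others for the derivative of all the eigenvalues at once. Minimizing the largest eigenvalue is a problem of the first kind. Inverse eigenvalue problems are of the second: near a multiple eigenvalue, Newton's method uses a generalized Jacobian of the whole eigenvalue map [16].

Lewis [10, 11] settled the first kind by reducing it to diagonal matrices (see also [6]). Applied to every linear combination of the eigenvalues, his formula bounds the Clarke Jacobian from outside. On diagonal matrices the corresponding bound is exact, by Birkhoff's theorem. How much does it lose on symmetric matrices? I show that it loses a bounded factor, which tends to exactly four as the multiplicity grows.

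The closest results I know come from two other subjects. Watrous [18] showed that unital quantum channels, shrunk by the factor $1/(n^2-1)$, become mixtures of unitary ones. Kotowski and Oszmaniec [9] showed that complex quantum measurements, shrunk by the factor $0.02$, become mixtures of projective ones. They treat arbitrary measurements but allow projections of any rank, whereas the Jacobian contains only mixtures of rank-one systems. I borrow their plan of first finding a contraction and then spreading its defect evenly. They use the theorem of Marcus, Spielman and Srivastava [13], which also contains the constant four. I do not need that theorem.

In optimization, the outer estimate is the feasible region of the semidefinite relaxation in [8]. For general quadratic objectives over contractions, such relaxations lose at most a logarithmic factor [14, 15], and constant factors are known for positive semidefinite objectives [4]. The objectives here are indefinite.

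## 2 Notation

All matrices are real. I write $S_n$, $S_n^+$ and $O_n$ for the symmetric, positive semidefinite and orthogonal $n\times n$ matrices, and $\lambda:S_n\to\mathbf R^n$ for the eigenvalues in nonincreasing order. The norm $\|\cdot\|$ is the operator norm, and a *contraction* is a square matrix with $\|W\|\le1$. The columns of $W$ and $U$ are $w_i$ and $u_i$.

A tuple $\mathbf Y=(Y_1,\dots,Y_n)$ in $(S_n)^n$ represents the linear map $H\mapsto(\operatorname{tr}Y_iH)_i$. Put $\langle\mathbf A,\mathbf Y\rangle=\sum_i\operatorname{tr}A_iY_i$ and $[W]=(w_1w_1^T,\dots,w_nw_n^T)$. I compare two compact convex sets:

$$J_n=\operatorname{conv}\{[U]:U\in O_n\}\ \subset\ D_n=\Big\{\mathbf Y: Y_i\succeq0,\ \operatorname{tr}Y_i=1,\ \sum_iY_i=I\Big\}.$$

A tuple is *substochastic* if $Y_i\succeq0$, $\operatorname{tr}Y_i\le1$ and $\sum_iY_i\preceq I$. The Haar average of $[U]$ is $\mathbf M=(I/n,\dots,I/n)$. Define

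$$\theta_n=\max\{\theta\in[0,1]:\ \theta D_n+(1-\theta)\mathbf M\subset J_n\}.$$

By separation, $\theta_n$ is the largest $\theta\le1$ such that every tuple $\mathbf A$ satisfies

$$\max_{U\in O_n}\sum_iu_i^TA_iu_i\ \ge\ \theta\max_{\mathbf Y\in D_n}\langle\mathbf A,\mathbf Y\rangle+(1-\theta)\langle\mathbf A,\mathbf M\rangle.\tag{1}$$

**Example 2.1 (Commuting Tuples)** If the entries of $\mathbf Y\in D_n$ commute, their eigenvalues in a common eigenbasis form a doubly stochastic matrix. Birkhoff's theorem then puts $\mathbf Y$ in $J_n$. In particular, $\theta_1=\theta_2=1$.

## 3 Generalized Jacobians

The *Clarke Jacobian* $\partial^C\lambda(X)$ is the convex hull of all limits of derivatives $\lambda'(X^r)$ with $X^r\to X$. Clarke's chain rule [2, Theorem 2.6.6] gives

$$\partial^C(d^T\lambda)(X)=\Big\{\sum_id_iY_i:\mathbf Y\in\partial^C\lambda(X)\Big\}\qquad(d\in\mathbf R^n).$$

Lewis's theorem computes the left side. The resulting outer estimate for the Jacobian is its *plenary hull* [17],

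$$\partial^P\lambda(X)=\Big\{\mathbf Y:\sum_id_iY_i\in\partial^C(d^T\lambda)(X)\text{ for all }d\Big\}.$$

By separation, this set consists of those $\mathbf Y$ with $\mathbf YH\in\partial^C\lambda(X)H$ for all $H$ in $S_n$.

**Proposition 3.1 (Blocks)** *Suppose the distinct eigenvalues of $X$ have multiplicities $n_1,\dots,n_p$. Identify $S_{n_b}$ with the symmetric matrices supported on the $b$'th eigenspace. Then*

$$\partial^C\lambda(X)=J_{n_1}\times\dots\times J_{n_p},\qquad\partial^P\lambda(X)=D_{n_1}\times\dots\times D_{n_p}.$$

*Proof.* The map $\lambda$ is differentiable exactly where the eigenvalues are distinct. Its derivative there is $[U]$, for an ordered orthonormal eigenbasis $U$. The limits of such bases at $X$ are all the ordered orthonormal eigenbases of $X$, which proves the first formula.

Let $\mathbf Y\in\partial^P\lambda(X)$. Taking $d$ to be a coordinate vector shows that each $Y_i$ is positive semidefinite, has trace one, and is supported on its eigenspace. Taking $d$ to be the indicator of a block shows that the $Y_i$ in that block sum to the projection onto the eigenspace.

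Conversely, suppose $\mathbf Y$ has these properties, and fix $H$. Diagonalize the compression of $H$ to one eigenspace, with eigenvectors $v_j$ and eigenvalues $\eta_j$. In that block, $\operatorname{tr}Y_iH=\sum_j(v_j^TY_iv_j)\eta_j$, and the coefficients form a doubly stochastic matrix. Birkhoff's theorem gives $\mathbf YH\in\partial^C\lambda(X)H$. ∎

It therefore remains to estimate $\theta_n$.

## 4 Random contractions

The first step replaces a tuple by a random contraction. The resolvent argument descends from the barrier method of [1] and its randomized online form in [3].

**Theorem 4.1 (Contractions)** *Let $\mathbf Y\in(S_n)^n$ be substochastic and $0<c\le1/4$. There is a random matrix $W$, taking finitely many values, with*

$$\|W\|<1\qquad\text{and}\qquad\mathbb E[W]=c\mathbf Y.$$

*If $c<1/4$, it can be chosen so that all symmetric $F_j$ with $\|F_j\|\le1$ satisfy*

$$\operatorname{Var}\sum_jw_j^TF_jw_j=O(n^{5/3}),\tag{2}$$

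*with a constant depending only on $c$.*

Here $\mathbb E[W]=c\mathbf Y$ means $\mathbb E\,w_iw_i^T=cY_i$ for each $i$.

*Proof.* Write $c=\sigma/(1+2\sigma)$ with $0<\sigma\le1/2$. Put $\rho=1/2-\sigma$ and $\Sigma_j=\sigma Y_j$. The functions

$$\psi_j(Z)=\frac1{1+\operatorname{tr}Z\Sigma_j}$$

are convex and nonincreasing on $S_n^+$. I draw the columns one at a time. The construction maintains a matrix $Z\succ0$ and, for each undrawn index $j$, a number $\mu_j$ with $0<\mu_j\le\psi_j(Z)$. Initially

$$Z=\Big(I-\tfrac12\sum_jY_j\Big)^{-1}\preceq2I,\qquad\mu_j=\frac1{1+2\sigma}.$$

There are two moves. Expectations within a move are conditional on the past.

*Releasing $i$* replaces $Z$ by $(Z^{-1}+\rho Y_i)^{-1}$. This decreases $Z$, and so preserves the bounds on the $\mu_j$.

*Drawing $i$* begins by setting $Z_0=(Z^{-1}+\Sigma_i)^{-1}$ and $a=\operatorname{tr}Z_0\Sigma_i$. Let $g=\Sigma_i^{1/2}\xi$, where the coordinates of $\xi$ in an orthonormal eigenbasis of $\Sigma_i^{1/2}Z_0\Sigma_i^{1/2}$ are independent uniform signs. Then $\mathbb Egg^T=\Sigma_i$, and always $g^TZ_0g=a$. Set $w_i=\sqrt{\mu_i}\,g$, and replace $Z$ by

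$$Z^+=Z_0+Z_0gg^TZ_0=\Big(Z_0^{-1}-\frac{gg^T}{1+a}\Big)^{-1}.$$

The resolvent identity gives

$$\mathbb EZ^+=Z_0+Z_0\Sigma_iZ_0=Z-Z_0\Sigma_iZ\Sigma_iZ_0\preceq Z.$$

By Jensen's inequality, the ratio $\gamma_j=\mu_j/\mathbb E\psi_j(Z^+)$ is at most one. For each remaining $j$, replace $\mu_j$ by $\gamma_j\psi_j(Z^+)$. This preserves both its mean and its upper bound.

Put $L=n^{1/3}$. In a first pass through $i=1,\dots,n$, release $i$ and then draw it, unless the release lowered $\operatorname{tr}Z$ by more than $L$. In a second pass, draw the postponed indices.

At every draw $\mu_i\le\psi_i(Z)\le1/(1+a)$, so $w_iw_i^T\preceq gg^T/(1+a)$. Adding up the changes in $Z^{-1}$ shows that at the end

$$0\prec Z^{-1}\preceq I-WW^T.$$

Hence $\|W\|<1$. For any symmetric $F_j$, the quantity

$$S=\sum_{j\text{ drawn}}w_j^TF_jw_j+\sum_{j\text{ undrawn}}\mu_j\operatorname{tr}F_j\Sigma_j$$

is a martingale starting at $c\langle\mathbf F,\mathbf Y\rangle$. Hence $\mathbb E\,w_jw_j^T=cY_j$.

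Now suppose $\rho>0$ and $\|F_j\|\le1$. Consider a draw in the first pass, and let $Z$ be the matrix before the preceding release. The convex function $s\mapsto\operatorname{tr}(Z^{-1}+sY_i)^{-1}$ falls by at most $L$ on $[0,\rho]$, and has slope $-\operatorname{tr}Z_0^2Y_i$ at $s=1/2$. Thus $\mathbb E|Z_0g|^2\le L/\rho$. Expanding the random signs gives

$$\mathbb E|Z_0g|^4\le3\big(\mathbb E|Z_0g|^2\big)^2\le3L^2/\rho^2.$$

Moreover,

$$\sum_j|\psi_j(Z^+)-\psi_j(Z_0)|\le\sum_jg^TZ_0\Sigma_jZ_0g\le|Z_0g|^2.$$

So the new value of $S$ lies within $1+|Z_0g|^2$ of a number determined by the past. The first pass therefore contributes $O(nL^2)$ to the variance.

Let $N$ be the number of postponed indices. Since $\operatorname{tr}Z$ starts at or below $2n$, stays positive, and does not increase in mean at a draw, $\mathbb EN\le2n/L$. The second pass changes $S$ by at most $2N$, and so contributes at most $4n\,\mathbb EN\le8n^2/L$. This proves (2). ∎

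## 5 From contractions to orthogonal matrices

For $\|W\|<1$, I measure the failure of orthogonality by

$$P=I-WW^T,\qquad Q=I-W^TW,\qquad q_i=Q_{ii},\qquad T=\operatorname{tr}P=\operatorname{tr}Q.$$

To remove it I use a diffusion that slows near the boundary, as in the scalar rounding schemes of [7]:

$$dW=P^{1/2}\,dB\,Q^{1/2}.\tag{3}$$

The entries of $B$ are independent standard Brownian motions. Put $h(T)=T^{-1}+5T^{-3/2}$.

**Lemma 5.1 (Diffusion)** *Start (3) at a matrix $W$ with $\|W\|<1$ and $T\ge b\ge20$. Stop at the first time $\tau$ when the trace $T$ equals $b$, and mark stopped values by primes. Then $\|W'\|<1$, $\mathbb E\tau\le1/b$, and*

$$\mathbb E(w_i'-w_i)(w_i'-w_i)^T\preceq h(T)\,q_iP,\qquad\mathbb E\,q_i'P'\preceq(b/T)^{3/2}q_iP.\tag{4}$$

*Proof.* Along the process, $dW_{ab}\,dW_{cd}=P_{ac}Q_{bd}\,dt$. Since $P^{1/2}W=WQ^{1/2}$, Itô's formula gives

$$P^{-1/2}(dP)P^{-1/2}=-dB\,W^T-W\,dB^T-TI\,dt.$$

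Thus $\log\det P$ has bounded drift and diffusion coefficients, and the process stays in the open unit ball for all time.

The drifts of $P$, $q_i$ and $T$ are $-TP$, $-Tq_i$ and $-T^2$. The basic covariation is

$$dq_i\,dP=4Pw_iw_i^TP\,dt\preceq4q_iP\,dt,$$

where the inequality uses $w_i^TPw_i=(Q-Q^2)_{ii}\le q_i$. Summing the equality over $i$ and taking traces gives

$$dT\,dP\succeq0,\qquad dT\,dq_i\ge0,\qquad(dT)^2=4\operatorname{tr}\big(P^2(I-P)\big)dt\le T\,dt.$$

Hence, for $\beta\in\{1,3/2\}$ and $T\ge20$, the drift of $T^{-\beta}q_iP$ is at most

$$\Big((\beta-2)T+4+\frac{\beta(\beta+1)}{2T}\Big)T^{-\beta}q_iP\ \preceq\ \big((\beta-2)T+5\big)T^{-\beta}q_iP.$$

For $\beta=3/2$ this is at most $-\frac14T^{-1/2}q_iP$. It follows that $h(T)q_iP$ has drift at most $-q_iP$.

All these processes are bounded up to time $\tau$, so optional stopping applies. The drift of $1/T$ is at least one, which gives $\mathbb E\tau\le1/b$. The first expectation in (4) equals $\mathbb E\int_0^\tau q_iP\,dt$, so the drift bound for $h(T)q_iP$ gives the first inequality. The case $\beta=3/2$ gives the second. ∎

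**Corollary 5.2 (Completion)** *If $\|W\|<1$ and $T\ge20$, there is a random $U$ in $O_n$ with*

$$\mathbb E(u_i-w_i)(u_i-w_i)^T\preceq45\,q_iP/T\qquad\text{for all }i.$$

*Proof.* Take $b=20$, and let $U$ be an orthogonal polar factor of $W'$. The singular values of $W'$ satisfy $0\le1-s\le1-s^2$, so the Cauchy–Schwarz inequality gives

$$\big(x^T(u_i-w_i')\big)^2\le q_i'\,x^TP'x\qquad(x\in\mathbf R^n).$$

Now use (4), together with $2h(T)+2(20/T)^{3/2}\le45/T$. ∎

For $\mathbf Y$ in $D_n$, Theorem 4.1 makes the means of $q_i$, $P$ and $T$ close to $3/4$, $3I/4$ and $3n/4$. If these quantities were independent, (4) would add a covariance of about $3I/(4n)$ to each column, as desired. They may in fact be correlated. The next proof shows that the correlation is confined to few directions, and deletes the added noise in those directions.

**Theorem 5.3 (Rounding)** *For each $\theta<1/4$, the following holds for all large $n$. If $\mathbf Y\in D_n$, and the matrices $C_i\in S_n^+$ satisfy $\langle\mathbf C,\mathbf Y\rangle=0$, then some $U$ in $O_n$ satisfies*

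$$\langle\mathbf C,[U]\rangle\le(1-\theta)\langle\mathbf C,\mathbf M\rangle.$$

*Proof.* Fix $0<c<1/4$ with $c>\theta$, and fix $0<\epsilon\le1/8$. Put $\kappa=1-c$. The asymptotic estimates below depend only on $c$ and $\epsilon$. Draw $W$ by Theorem 4.1. Then $\mathbb Eq_i=\kappa$ and $\mathbb EP=\kappa I$. Since $\mathbb Ew_i^TC_iw_i=0$, also $C_iw_i=0$ almost surely.

*Step 1: the correlated directions.* Define $K_i$ by $\mathbb E\,q_iP=\kappa^2I+K_i$, so that $\|K_i\|\le1$. Let $\Gamma$ be the covariance matrix of $(q_1,\dots,q_n)$. By (2),

$$\operatorname{tr}K_i^2=\operatorname{Cov}(q_i,\operatorname{tr}K_iP)=O(n^{5/6}),$$

$$\sum_j\Gamma_{ij}^2=\operatorname{Cov}\Big(q_i,\sum_j\Gamma_{ij}q_j\Big)=O(n^{5/6}).$$

Hence $\|\Gamma\|=O(n^{11/12})$. For a unit vector $x$,

$$\sum_i|K_ix|^2=\mathbb E\Big\langle\sum_i(q_i-\kappa)K_ix,\ Px\Big\rangle\le\Big(\|\Gamma\|\sum_i|K_ix|^2\Big)^{1/2},$$

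and therefore $\sum_iK_i^2\preceq\|\Gamma\|I$.

Let $\Pi_i$ be the spectral projection of $K_i$ for the eigenvalues exceeding $\epsilon$. Since $\Pi_i\preceq K_i^2/\epsilon^2$, there is a number $v=O(n^{11/12})$ with

$$\operatorname{tr}\Pi_i\le v,\qquad\sum_i\Pi_i\preceq vI.\tag{5}$$

By construction,

$$(I-\Pi_i)(\mathbb E\,q_iP)(I-\Pi_i)\preceq(\kappa^2+\epsilon)I.\tag{6}$$

*Step 2: diffusion.* Declare failure if $T<(\kappa-\epsilon)n$. By (2), this has probability $o(1)$. Otherwise run Lemma 5.1 with $b=\epsilon n$, obtaining $W'$. Let $R$ have columns $\Pi_i(w_i'-w_i)$. I claim that $\|R\|\to0$ in probability.

Indeed, $R$ is the final value of a martingale $R(t)$, stopped at $\tau$, with

$$dR\,dR^T=\sum_iq_i\Pi_iP\Pi_i\,dt,\qquad dR^TdR=\big(Q_{ij}\operatorname{tr}\Pi_iP\Pi_j\big)_{ij}\,dt.$$

Both are at most $vI\,dt$ by (5). For the second, use $Q\preceq I$ and the Schur product theorem.

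Let $V$ be the symmetric $2n\times2n$ matrix with off-diagonal blocks $R(t)$ and $R(t)^T$ and zero diagonal blocks. The arithmetic–geometric mean inequality, applied in an eigenbasis of $V$, gives

$$\operatorname{tr}(V^aHV^{2p-2-a}H)\le\operatorname{tr}(V^{2p-2}H^2)$$

for symmetric $H$ and $0\le a\le2p-2$. Itô's formula then yields

$$\mathbb E\operatorname{tr}V(t)^{2p}\le p(2p-1)v\int_0^t\mathbb E\operatorname{tr}V(s)^{2p-2}\,ds.$$

By induction, $\mathbb E\operatorname{tr}V(t)^{2p}\le2n(2pvt)^p$. Take $t=n^{-23/24}$ and $p=25$. This bound tends to zero, as does $\mathbb P(\tau>t)\le1/(\epsilon nt)$. The claim follows.

*Step 3: deletion and completion.* Declare failure if $\|R\|>\epsilon^2$. Otherwise put

$$W''=\frac{W'-R}{1+\epsilon^2}.$$

Then $\|W''\|<1$ and $\|W''-W'\|\le2\epsilon^2$. Thus $P''$ and $Q''$ lie within $4\epsilon^2$ of $P'$ and $Q'$, whence

$$T''\ge\epsilon n/2,\qquad q_i''P''\preceq q_i'P'+8\epsilon^2I.$$

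Apply Corollary 5.2 to $W''$, obtaining $U$, and put $r_i=u_i-w_i''$. Write $\mathbb E_s$ for expectation restricted to the event of no failure. By (4), $\mathbb E_s\,q_i'P'\preceq3\epsilon^{3/2}I$, so

$$\mathbb E_s\,r_ir_i^T\preceq\frac{90(3\epsilon^{3/2}+8\epsilon^2)}{\epsilon n}I\preceq\frac{625\sqrt\epsilon}{n}I.$$

Put $z_i=(I-\Pi_i)(w_i'-w_i)$. By (4) and (6),

$$\mathbb E_s\,z_iz_i^T\preceq h\big((\kappa-\epsilon)n\big)(\kappa^2+\epsilon)I.$$

In the absence of failure, $u_i=(w_i+z_i)/(1+\epsilon^2)+r_i$, and $C_iw_i=0$. On failure, which has probability $o(1)$, take $U$ to be an independent Haar matrix. The triangle inequality in $L^2$ now gives

$$\mathbb E\,u_i^TC_iu_i\le\bigg(\Big(\sqrt{\frac{\kappa^2+\epsilon}{\kappa-\epsilon}}+25\epsilon^{1/4}\Big)^2+o(1)\bigg)\frac{\operatorname{tr}C_i}{n}.$$

Since $\kappa<1-\theta$, the coefficient is below $1-\theta$ for small $\epsilon$ and large $n$. Summing over $i$ completes the proof. ∎

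## 6 An extremal example and the main result

To see that $1/4$ cannot be improved, I use three standard facts.

- For $N\ge k$, the singular values of an $N\times k$ standard Gaussian matrix lie within $\sqrt k+t$ of $\sqrt N$ with probability at least $1-2e^{-t^2/2}$ [5].
- An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, and falls $t$ below its mean with probability at most $e^{-t^2/(2\ell^2)}$ [5].
- For independent $g_1,\dots,g_m\sim N(0,I_m/m)$, the empirical eigenvalue distribution of $\sum_ig_ig_i^T$ converges in probability to a law with support $[0,4]$ [12].

**Proposition 6.1 (Sharpness)** *For each $\gamma>1/4$ there are $m$ and a substochastic $\mathbf Y\in(S_m)^m$ with*

$$\gamma\mathbf Y\notin\operatorname{conv}\{[W]:\|W\|\le1\}.$$

*Proof.* Choose $r\ge4$ so that $\delta=\gamma r/(\sqrt r+2)^2$ exceeds $1/4$. Let $G_1,\dots,G_m$ be independent $m\times r$ matrices with independent $N(0,1/m)$ entries. With probability tending to one as $m\to\infty$, every $G_i$ has its singular values in $[1/2,\,1+2/\sqrt r]$, and $\sum_iG_iG_i^T\preceq(\sqrt r+2)^2I$. In that case

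$$Y_i=G_iG_i^T/(\sqrt r+2)^2$$

defines a substochastic tuple.

Let $\Xi$ be the set of $x=(x_1,\dots,x_m)$ in $(\mathbf R^r)^m$ with $|x_i|\le2$ and $\sum_i|x_i|^2\ge\delta m$. Let $W(x)$ have columns $G_ix_i$. I claim that, with probability tending to one, no $W(x)$ with $x\in\Xi$ is a contraction.

Fix $x\in\Xi$ and write $W=W(x)$. Then $WW^T$ has the distribution of $\sum_i|x_i|^2g_ig_i^T$. The function

$$d\mapsto\mathbb E\operatorname{tr}\Big(\sum_id_ig_ig_i^T-I\Big)_+$$

is convex, permutation-invariant and nondecreasing. Since $4\delta>1$, there is an $\alpha>0$, depending only on $\delta$, such that for large $m$

$$\mathbb E\operatorname{tr}(WW^T-I)_+\ge\mathbb E\operatorname{tr}\Big(\delta\sum_ig_ig_i^T-I\Big)_+\ge\alpha m.$$

Let $f(W)$ be the Frobenius distance from $W$ to the contractions. The inequality $(s^2-1)_+\le2s(s-1)_+$ gives $\operatorname{tr}(WW^T-I)_+\le2\|W\|_Ff(W)$. Since $\mathbb E\|W\|_F^2\le4m$, it follows that $\mathbb Ef(W)^2\ge\alpha^2m/16$.

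As a function of the underlying standard Gaussians, $f(W)$ is $(2/\sqrt m)$-Lipschitz. Hence, for large $m$, its mean is at least $\alpha\sqrt m/5$, and

$$\mathbb P\big(f(W)\le\alpha\sqrt m/10\big)\le e^{-\alpha^2m^2/800}.$$

In the metric $\max_i|x_i-x_i'|$, the set $\Xi$ has an $(\alpha/40)$-net of size $e^{O(m)}$. When all $\|G_i\|\le2$, passing to the net changes $f$ by at most $\alpha\sqrt m/20$. A union bound proves the claim.

Fix matrices $G_i$ with all these properties, and suppose a random contraction $W$ has $\mathbb E\,w_iw_i^T=\gamma Y_i$ for each $i$. Then almost surely $w_i=G_ix_i$ with $|x_i|\le2$, and $\mathbb E\sum_i|x_i|^2=\delta m$. Some outcome therefore has $x\in\Xi$, a contradiction. ∎

I can now prove the main result. For $X$ in $S_n$, let $\mathbf M(X)$ be the tuple whose $k$'th entry is the projection onto the eigenspace of $\lambda_k(X)$, divided by its rank.

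**Theorem 6.2 (Jacobians)** *The constants $\theta_n$ are positive, and*

$$\lim_{n\to\infty}\theta_n=\frac14.$$

*For any real symmetric matrix $X$, the largest $\theta\le1$ satisfying*

$$\theta\,\partial^P\lambda(X)+(1-\theta)\mathbf M(X)\ \subset\ \partial^C\lambda(X)$$

*is the least value of $\theta_m$ over the eigenvalue multiplicities $m$ of $X$. In particular, one absolute constant $\theta>0$ serves for all real symmetric matrices of all sizes.*

*Proof.* The second assertion follows from Proposition 3.1, so it suffices to prove the first.

For positivity, suppose $\mathbf M$ maximizes $\langle\mathbf A,\cdot\rangle$ over $J_n$. As $\mathbf M$ is the Haar average, $\sum_iu_i^TA_iu_i$ is then constant on $O_n$. Exchanging two columns shows that $u^T(A_i-A_j)u=v^T(A_i-A_j)v$ for all orthonormal $u,v$. So each $A_i-A_j$ is a multiple of $I$, and $\langle\mathbf A,\cdot\rangle$ is constant on $D_n$. Thus $\mathbf M$ is interior to $J_n$ in the affine hull of $D_n$, and $\theta_n>0$.

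For the lower limit, fix $\theta<1/4$. Given $\mathbf A$, let $\mathbf Y$ maximize $\langle\mathbf A,\cdot\rangle$ over $D_n$. Since $\mathbf M$ is strictly feasible, semidefinite duality supplies $\Lambda\in S_n$ and reals $\nu_i$ with

$$C_i=\Lambda+\nu_iI-A_i\succeq0,\qquad\langle\mathbf C,\mathbf Y\rangle=0.$$

Throughout $D_n$ one has $\langle\mathbf A,\cdot\rangle=\langle\mathbf A,\mathbf Y\rangle-\langle\mathbf C,\cdot\rangle$. Theorem 5.3 therefore gives (1) for all $\mathbf A$ once $n$ is large. Hence $\liminf\theta_n\ge1/4$.

For the upper limit, suppose $\theta_n\ge\gamma>1/4$ for infinitely many $n$. Take $\mathbf Y$ from Proposition 6.1, and put $s=\sum_i\operatorname{tr}Y_i$. Define a tuple in $D_{2m}$ by

$$\widehat Y_i=Y_i\oplus\frac{1-\operatorname{tr}Y_i}{m}I_m,\qquad\widehat Y_{m+i}=\frac1m\Big(I-\sum_jY_j\Big)\oplus\frac{s}{m^2}I_m\qquad(i\le m).$$

Extend it to $D_n$ by padding with zeros and appending the remaining coordinate projections. Then $\gamma\widehat{\mathbf Y}+(1-\gamma)\mathbf M$ lies in $J_n$. The leading $m\times m$ corner of an orthogonal matrix is a contraction, so

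$$\Big(\gamma Y_i+\frac{1-\gamma}{n}I_m\Big)_{i\le m}\in\operatorname{conv}\{[W]:\|W\|\le1\}.$$

The set on the right is compact and independent of $n$. Letting $n\to\infty$ contradicts Proposition 6.1. ∎

**Example 6.3 (Quadratic Forms)** Over contractions, the constant holds without any limit. For every $n$ and all symmetric $A_1,\dots,A_n$, Theorem 4.1 gives

$$\max_{\|W\|\le1}\sum_iw_i^TA_iw_i\ \le\max_{\mathbf Y\text{ substochastic}}\langle\mathbf A,\mathbf Y\rangle\ \le\ 4\max_{\|W\|\le1}\sum_iw_i^TA_iw_i.$$

By Proposition 6.1 and separation, no constant smaller than four works in all dimensions.

## 7 Concluding remarks

Diagonal matrices determine the subdifferential of every linear combination of eigenvalues. Theorem 6.2 shows that these subdifferentials determine the Jacobian of the whole eigenvalue map up to a bounded factor, and identifies that factor in the limit of high multiplicity. The proof gives no useful numerical value for $\inf_n\theta_n$. I do not know whether $\theta_n\ge1/4$ for every $n$.
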